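# Prioritized Sweeping Converges without Discounting: A Sharp Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Littman (2008) proved that prioritized sweeping (PS) and generalized prioritized sweeping (GenPS) converge in discounted Markov decision processes. We replace discounting by a much weaker combinatorial condition, the absence of what we call a *wave*. If the Bellman equation has a solution and there is no wave, then both algorithms, unmodified, converge geometrically to a solution from every initial value function. The solution need not be unique, and the process may be periodic, multichain, or nonterminating. The condition is sharp: for given transition probabilities, GenPS converges for all solvable rewards, initial values, and tie-breaking rules exactly when no end component carries a wave. We also show that rounding the GenPS priorities makes the condition unnecessary, and gives a number of backups that is worst-case optimal, up to a constant, among all backup orders.

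**Keywords:** prioritized sweeping, asynchronous dynamic programming, undiscounted Markov decision process, end component, geometric convergence.

## 1 Introduction

Prioritized sweeping plans in a Markov decision process (MDP) by backing up one state at a time, in an order determined by a priority function. In PS (Moore & Atkeson, 1993), a state's priority records the largest recent change among its successors. In GenPS (Andre, Friedman, & Parr, 1998), it is the absolute Bellman error. Either rule may stop updating some states altogether. Li and Littman (2008) showed that both nevertheless converge to the optimal value function when the discount factor is below one. Pham and Dam (2026) give an asymptotic guarantee for a variant, again with discounting. Frommer and Szyld (2023) give rates for the GenPS rule on nonsingular linear systems.

Many planning problems, such as reachability and shortest-path problems, have no discount. The argument of Li and Littman does not cover this setting in general. It freezes the neglected states and relies on asynchronous dynamic programming to converge on the others. Without discounting, that step can fail: even a fixed cyclic order of backups may oscillate forever.

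We identify the obstruction and prove three results.

- If the Bellman equation is solvable and the MDP is *wave-free*, then GenPS and PS converge geometrically to a solution (Theorems 1 and 2). Every discounted MDP is wave-free, so this contains both theorems of Li and Littman.
- Every wave gives rise to a run that does not converge (Theorem 3).
- With suitably rounded priorities, GenPS converges whenever a solution exists. With $n$ states and initial distance $D$ from a solution, it reaches Bellman error $\epsilon$ within $16nD/\epsilon$ backups (Theorem 4).

For synchronous undiscounted value iteration, the corresponding convergence theory is due to Schweitzer and Federgruen (1977, 1979) and rests on aperiodicity. Aperiodicity turns out to be neither necessary nor sufficient here. The classical asynchronous results for nonexpansive maps assume that every coordinate is updated at bounded intervals, together with a relaxation parameter or a positive diagonal entry (Lubachevsky & Mitra, 1986; Tseng, Bertsekas, & Tsitsiklis, 1990). For linear averaging, convergence is also known for scrambling matrices (Xia & Cao, 2014) and for random orders (Chen, Xia, Cao, & Lü, 2018). Prioritized sweeping need not satisfy any of these scheduling assumptions. From this literature we take the idea of following the coordinates at which an extreme value is attained. The closest relative of a wave that we know of is the cycle of disjoint sets with which Blondel and Olshevsky (2014) characterize consensus for products of stochastic matrices.

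Section 2 describes the algorithms and introduces waves. Section 3 proves a general lemma about arbitrary backup orders and then the four theorems. Section 4 explains when the limit is the optimal value function. Appendix A shows that no tie-breaking rule can replace our hypothesis for GenPS.

## 2 Preliminaries

Let $M=\langle S,A,T,R,\gamma\rangle$ be an MDP with $n$ states, finitely many actions, real rewards, and $\gamma\in[0,1]$. We allow $\sum_{s'}T(s'|s,a)<1$, the missing mass being the probability of termination. Write $P=\gamma T$ and $\mathrm{succ}(s,a)=\{s':P(s'|s,a)>0\}$. For $V\in\mathbb R^S$, define

$$E^a(s;V)=R(s,a)+\sum_{s'}P(s'|s,a)V(s')-V(s),\qquad E(s;V)=\max_a E^a(s;V).$$

We call $E(s;V)$ the *Bellman error*. The Bellman operator $BV(s)=V(s)+E(s;V)$ is monotone, and it is nonexpansive in the maximum norm $\|\cdot\|$. A *solution* is a fixed point of $B$, and $M$ is *solvable* if one exists. A sequence $V_t$ converges *geometrically* to $V_\infty$ if $\|V_t-V_\infty\|\le c\lambda^t$ for some $c$ and some $\lambda<1$.

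An *end component* (de Alfaro, 1997) is a nonempty set $C\subseteq S$, with nonempty action sets $A_s\subseteq A$ for $s\in C$, such that:

- $\sum_{s'\in C}P(s'|s,a)=1$ for all $s\in C$ and $a\in A_s$;
- the graph with arcs $s\to s'$, for $a\in A_s$ and $s'\in\mathrm{succ}(s,a)$, is strongly connected.

An end component with one action per state is a *recurrent class*.

Choosing actions uniformly from the sets $A_s$ gives a stationary state–action distribution $\mu$ that is positive on every pair of the component. By stationarity,

$$\sum_{s,a}\mu(s,a)E^a(s;V)=\sum_{s,a}\mu(s,a)R(s,a)\quad\text{for every }V. \tag{1}$$

The component is *neutral* if this number is zero. If $W$ is a solution, then all $E^a(s;W)\le0$. A component is therefore neutral exactly when $E^a(s;W)=0$ on all its pairs. In a solvable MDP, end components contained in a neutral one are thus neutral.

### 2.1 Prioritized-Sweeping Algorithms

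We use the scheme of Li and Littman (2008), which maintains values $V_t$ and priorities $H_t\ge0$.

**Algorithm 1.** Start from any $V_1\in\mathbb R^S$. For $t=1,2,\dots$:

1. Choose $s_t\in\arg\max_sH_t(s)$, breaking ties arbitrarily.
2. Set $V_{t+1}(s_t)=BV_t(s_t)$ and leave the other values unchanged.
3. Compute $H_{t+1}$.

The *size* of step $t$ is $\Delta_t=|E(s_t;V_t)|=\|V_{t+1}-V_t\|$. We study three priority rules, of which the last is introduced here.

1. **GenPS** uses $H_t(s)=|E(s;V_t)|$.

2. **PS** starts from arbitrary positive priorities. With $w(s,s')=\max_aT(s'|s,a)$, it sets
$$H_{t+1}(s)=\begin{cases}\max\{H_t(s),\ \Delta_t\,w(s,s_t)\},&s\ne s_t,\\ \Delta_t\,w(s,s_t),&s=s_t.\end{cases}\tag{2}$$
Li and Littman show that positivity of $H_1$ cannot be dropped, even with discounting.

3. **RoundPS** rounds the GenPS priority down. If $E(s;V_t)>0$, then $H_t(s)$ is the largest number $2^k\le|E(s;V_t)|$ with $k$ an even integer. If $E(s;V_t)<0$, it is the largest such number with $k$ odd. A zero error has priority zero.

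### 2.2 Is Discounting Needed?

Solvability alone does not ensure convergence.

**Example 1.** Let $S=\{0,1,2\}$ and $\gamma=1$. The only action leads from $i$ to $i-1\pmod 3$ with reward zero. Backing up the states in the order $1,0,2,1,0,2$ gives

$$(1,0,0)\to(1,1,0)\to(0,1,0)\to(0,1,1)\to(0,0,1)\to(1,0,1)\to(1,0,0).$$

Every step has the largest possible size, so repeating this cycle is a run of GenPS. It is also a run of PS with $H_1\equiv1$, because the successor of each state changes by one between consecutive backups of that state.

In this example, the set of states with value one travels around the cycle. The following definition captures such behavior.

**Definition 1.** A *wave* in an end component $(C,(A_s))$ is a sequence $U_0,U_1,\dots,U_m=U_0$ of subsets of $C$, with $m\ge1$, in which each set arises from the preceding set $U$ by one of two moves:

- *add* a state $s\notin U$ such that $\mathrm{succ}(s,a)\subseteq U$ for some $a\in A_s$;
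- *delete* a state $s\in U$ such that $\mathrm{succ}(s,a)\cap U=\emptyset$ for all $a\in A_s$.

The MDP is *wave-free* if no neutral end component carries a wave.

Call a recurrent class *circular* if there is a map $\theta:C\to\mathbb R/\mathbb Z$ with $\theta(s)-\theta(s')\in(0,\tfrac12)$ modulo 1 for every arc $s\to s'$. In words, the states can be placed on a circle so that every transition turns the same way by less than half a turn. These are the digraphs that become acyclic when the arcs across some cut are reversed, which were studied by Klostermeyer (1999).

**Lemma 1.** *Let $M$ be solvable.*

1. *If the solution is unique, as it is when $\gamma<1$, then $M$ is wave-free.*
2. *If every neutral recurrent class has a cycle of length one or two, then $M$ is wave-free.*
3. *A recurrent class carries a wave if and only if it is circular.*

*Proof.* (1) Let $W$ be a solution and $C$ a neutral end component. Then $B(W+\mathbf 1_C)\ge W+\mathbf 1_C$ and $B(W+\mathbf 1)\le W+\mathbf 1$. The iterates of $B$ from $W+\mathbf 1_C$ increase to a second solution. Uniqueness therefore excludes neutral end components altogether.

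(2) Suppose a neutral end component carries a wave, and extend the wave periodically. Each state $s$ that moves is both added and deleted. Choose an action $\pi(s)$ that permits one of its additions. The states of $\mathrm{succ}(s,\pi(s))$ are in $U$ at that addition and outside $U$ at a deletion of $s$, so they also move. Hence $\pi$ has a recurrent class among the moving states, and this class is neutral.

The class has no self-loop, since an action with a self-loop cannot permit an addition. If it had a cycle $s\to s'\to s$, both states would be in $U$ just after $s$ is added through $\pi(s)$. Neither could then be deleted before the other, a contradiction.

(3) Suppose the class is circular. Perturb $\theta$ so that all points $\theta(s)$ and $\theta(s)+\frac12$ are distinct. Let $\phi$ go once around the circle, and put $U(\phi)=\{s:\phi-\theta(s)\in[0,\frac12)\}$. A state $s$ enters at $\phi=\theta(s)$, when all its successors are inside. It leaves at $\phi=\theta(s)+\frac12$, when all are outside. This is a wave.

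Conversely, extend a wave periodically in both directions. As in (2), successors of moving states move, so every state moves. Fix an arc $s\to s'$. Each move of $s$ gives it the current membership status of $s'$. Hence $s'$ moves between any two consecutive moves of $s$, and so moves at least as often per period. By strong connectivity all states move equally often. The moves of $s$ and $s'$ therefore alternate.

Let $\tau(s)\in\{1,\dots,m\}$ be the time of the first move of $s$. If $\tau(s')<\tau(s)$, then $s'$ moves exactly once before $s$ does, so the two have the same status in $U_0$. If $\tau(s')>\tau(s)$, they have opposite status in $U_0$. In both cases $\theta(s)=\frac{\tau(s)}{2m}+\frac12\mathbf 1_{U_0}(s)$ satisfies the required condition. □

For example, a deterministic two-cycle with zero rewards is wave-free, although synchronous value iteration can oscillate on it. The chain on $\mathbb Z_5$ that moves from $i$ to $i-1$ or $i-2$ is aperiodic, yet it is circular.

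## 3 Convergence without Discounting

We first show that in a wave-free MDP no order of backups can keep producing large steps. We then apply this fact to GenPS and PS, prove the converse, and analyze RoundPS.

### 3.1 A General Lemma on Backup Orders

For $X\subseteq S$, let $Z_X$ be the closed set of functions $W$ with $E(s;W)=0$ for all $s\in X$. Let $d_X(V)$ be the distance from $V$ to $Z_X$. Note that $d_{X'}\le d_X$ when $X'\subseteq X$. Along a run, we abbreviate $d_t=d_S(V_t)$.

**Lemma 2.** *Let $M$ be solvable.*

1. *A backup of $s\in X$ does not increase $\|V-W\|$ for any $W\in Z_X$, and its size is at most $2d_X(V)$.*
2. *If $d_t\to0$, then $V_t$ converges to a solution $V_\infty$, and $\|V_t-V_\infty\|\le2d_t$.*
3. *For each $D>0$ there is a $\kappa$ such that $d_X(V)\le\kappa\max_{s\in X}|E(s;V)|$ whenever $X\neq\emptyset$ and $d_X(V)\le D$.*

*Proof.* Part 1 follows from $|BV(s)-W(s)|=|BV(s)-BW(s)|\le\|V-W\|$. It implies $\|V_u-V_t\|\le2d_t$ for $u\ge t$, which gives part 2.

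Part 3 is a standard consequence of Hoffman's (1952) theorem: the distance from a point to the solution set of a feasible finite system of linear inequalities is at most a constant times its largest violation. For $\pi:X\to A$, consider the system in $W$

$$E^a(s;W)\le0,\qquad E^{\pi(s)}(s;W)\ge0\qquad(s\in X,\ a\in A).$$

Its solutions lie in $Z_X$. If $\pi$ is greedy for $V$, then $V$ violates it by at most $r=\max_{s\in X}|E(s;V)|$. If the system is feasible, Hoffman's theorem applies. Otherwise, the smallest possible maximum violation is the attained optimum of a linear program, so it is some $r_0>0$. Then $d_X(V)\le D\le(D/r_0)r$. There are only finitely many pairs $(X,\pi)$. □

The next lemma is the only place where we use the absence of waves.

**Lemma 3.** *Let $M$ be solvable and wave-free. For all $D,\eta>0$ and every integer $L\ge1$, there is an $N$ with the following property. Suppose $0<\epsilon\le D$ and $d_X(V)\le\epsilon$. Then every sequence of $N$ backups of states in $X$, starting from $V$, contains $L$ consecutive steps of size less than $\eta\epsilon$.*

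The idea is that arbitrarily long counterexamples have a limit that keeps moving and keeps returning close to where it started. Its largest and smallest values, suitably measured, cannot change. They must therefore be passed from state to state without loss, and the pattern in which they are passed is a wave.

*Proof.* Suppose there is a counterexample for every $N$, with parameter $\epsilon_N$ and iterates $V^N_t$. Passing to a subsequence, we may assume that $X$ is always the same.

*Step 1: rescaling.* Choose $W_N\in Z_X$ nearest to $V_1^N$, and set

$$y^N_t=\frac{V^N_t-W_N}{\epsilon_N},\qquad g_N(s,a)=\max\Big\{-2,\ \frac{E^a(s;W_N)}{\epsilon_N}\Big\}\quad(s\in X).$$

By Lemma 2, $y^N_t\in[-1,1]^S$. Also $\max_ag_N(s,a)=0$. A backup replaces $y(s)$ by $\max_a[g_N(s,a)+\sum_{s'}P(s'|s,a)y(s')]$. The truncation at $-2$ is harmless, because a truncated action contributes at most $-1$, while an action with $g_N=0$ contributes at least $-1$.

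Along a diagonal subsequence, $g_N\to g$ and every $y^N_t$ converges. Define

$$f_s(y)=\max_a\Big[g(s,a)+\sum_{s'}P(s'|s,a)y(s')\Big].$$

This function is monotone and maps $[-1,1]^S$ into $[-1,1]$. Let $\Omega$ be the set of infinite sequences in $[-1,1]^S$ such that:

- each step replaces one coordinate $s\in X$ by $f_s(y)$;
- any $L$ consecutive steps include one of size at least $\eta$.

The limit sequence belongs to $\Omega$. In the product topology $\Omega$ is compact and metrizable, and the shift maps it into itself.

*Step 2: recurrence.* By Birkhoff's theorem, every continuous self-map of a nonempty compact metric space has a recurrent point (see Furstenberg, 1981). So there are $(y_t)\in\Omega$ and $t_k\to\infty$ with $y_{t_k+t}\to y_t$ for every $t$. This has three consequences:

- A continuous function of $y_t$ that is monotone in $t$ is constant.
- A coordinate that is not constant changes infinitely often.
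- Each coordinate has the same infimum over every tail of the sequence.

Let $G\subseteq X$ be the set of nonconstant coordinates. It is nonempty because $\eta>0$.

*Step 3: a reference point.* Let $\underline y(s)=\inf_ty_t(s)$. For $s\in G$, every value after the first change has the form $f_s(y_t)\ge f_s(\underline y)$. Hence $\underline y(s)\ge f_s(\underline y)$. Start from $\underline y$ and repeatedly apply all $f_s$, $s\in G$, simultaneously. The result is a nonincreasing sequence in the cube. Its limit $z\le\underline y$ satisfies $z(s)=f_s(z)$ on $G$, and $z=\underline y$ outside $G$.

Put $x_t=y_t-z$, which is nonnegative and vanishes outside $G$. For $s\in G$, put

$$\tilde g(s,a)=g(s,a)+\sum_{s'}P(s'|s,a)z(s')-z(s)\le0.$$

Whenever coordinate $s$ changes at step $t$,

$$x_{t+1}(s)=\max_a\Big[\tilde g(s,a)+\sum_{s'}P(s'|s,a)x_t(s')\Big].\tag{3}$$

*Step 4: high states.* By (3), $\max_sx_t(s)$ is nonincreasing. It is thus a constant $b$, and $b>0$ since $G\ne\emptyset$. Call $s$ *high* at time $t$ if $x_t(s)=b$. A *rise* is a step at which a state becomes high. For each rise, fix an action $a$ attaining the maximum in (3). Then $\tilde g(s,a)=0$, the row $P(\cdot|s,a)$ sums to one, and every state in $\mathrm{succ}(s,a)$ is high just before the rise.

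Let $Y\subseteq G$ be the nonempty set of states that are high infinitely often. Each $s\in Y$ changes infinitely often, so it has infinitely many rises. Let $A_s$ consist of the actions used in infinitely many of them. All successors of these actions lie in $Y$. Take a strongly connected component $C$ of the resulting graph with no outgoing arcs. Then $(C,(A_s))$ is an end component on which $\tilde g=0$.

This component is neutral. Indeed, stationarity gives $\sum\mu g=\sum\mu\tilde g=0$. Since $g\le0$, it follows that $g=0$ on all pairs of the component. On those pairs, for large $N$ in our subsequence, $|E^a(s;W_N)|\le D|g_N(s,a)|\to0$. Applying (1) to $W_N$ gives $\sum\mu R=0$.

*Step 5: low states.* When $s\in C$ changes, (3) gives

$$x_{t+1}(s)\ge\sum_{s'\in C}P(s'|s,a)x_t(s')\quad\text{for every }a\in A_s.\tag{4}$$

Thus $\min_{s\in C}x_t(s)$ is nondecreasing, and so equals a constant $b'$. The coordinates in $C$ are nonconstant, so $b'<b$. Call $s\in C$ *low* at time $t$ if $x_t(s)=b'$. A *fall* is a step at which a state becomes low. By (4), all out-neighbors of $s$ in the component are low just before a fall of $s$.

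Some state is low infinitely often. Any such state has infinitely many falls, so its out-neighbors are also low infinitely often. By strong connectivity, this holds for all of $C$.

*Step 6: the wave.* Consider times so late that each state of $C$ has already been high, and all later rises of states $s\in C$ use actions in $A_s$. Let $U_t$ be the set of states in $C$ that, as of time $t$, have been high more recently than low. It contains all currently high states of $C$ and no currently low state.

A state enters $U_t$ only by a rise, which is a legal addition by Step 4. It leaves only by a fall, which is a legal deletion by Step 5. Every state enters and leaves infinitely often, so some set recurs after a positive number of moves. The neutral component therefore carries a wave, a contradiction. □

### 3.2 Convergence of GenPS and PS

Throughout this subsection, $M$ is solvable and wave-free. If $V_1$ is a solution, the run is constant. Otherwise let $D=d_1$, and take $\kappa\ge2$ as in Lemma 2. We have $d_X(V_t)\le d_t\le D$ for all $X$ and $t$.

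**Theorem 1.** *In a solvable, wave-free MDP, every run of GenPS converges geometrically to a solution of the Bellman equation.*

*Proof.* Take $N$ from Lemma 3 with $L=1$ and $\eta=1/(2\kappa)$. Suppose $d_{t+N}>d_t/2$. Then each step $i=t,\dots,t+N-1$ has size

$$\Delta_i=\max_s|E(s;V_i)|\ge d_i/\kappa>\eta d_t.$$

This contradicts Lemma 3 with $X=S$ and $\epsilon=d_t$. Hence $d_{t+N}\le d_t/2$ for all $t$, and Lemma 2 completes the proof. □

PS is harder, because many small changes can add up to a large Bellman error while the priority stays small. The next lemma records what priorities do tell us.

**Lemma 4.** *Every run of PS has the following properties.*

1. *If the last backup of $s$ before step $t$ was at step $u$, then*
$$|E(s;V_t)|\le\sum_{i=u}^{t-1}\min\{\Delta_i,H_t(s)\}.\tag{5}$$
2. *If the largest priority is at least $h$ at $n+1$ consecutive steps, then one of those steps has size at least $h$.*

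*Proof.* As Li and Littman observe, (2) gives

$$H_t(s)=\max_{u\le i<t}\Delta_i\,w(s,s_i).\tag{6}$$

Since $V_t(s)=BV_u(s)$, we have $E(s;V_t)=\sum_{i=u}^{t-1}[BV_{i+1}(s)-BV_i(s)]$. The $i$th term has absolute value at most $\Delta_iw(s,s_i)$, which is at most both $\Delta_i$ and $H_t(s)$. This proves (5).

Among $n+1$ steps some state is chosen twice. Applying (6) at its second selection proves part 2. □

To use (5), we must control the combined effect of small steps. We do so by summing square roots. The proof is an induction, which works because only the other states move while a given state waits.

**Lemma 5.** *There is a constant $K\ge1$, depending only on $M$ and $D$, such that in a run of PS*

$$\sum_{t\ge u}\sqrt{\Delta_t}\le K\sqrt{d_u}\quad\text{for every }u.\tag{7}$$

*Proof.* We show by induction on $k$ that there is a constant $K_k$ such that, if $|X|=k$ and all steps in a finite interval $[u,v)$ back up states of $X$, then

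$$\sum_{t=u}^{v-1}\sqrt{\Delta_t}\le K_k\sqrt{d_X(V_u)}.$$

Taking $k=n$ and letting $v\to\infty$ gives (7). For $k=0$ the interval is empty, and $K_0=0$.

Let $k\ge1$ and $\epsilon=d_X(V_u)$. If $\epsilon=0$, every step has size zero. So let $\epsilon>0$, and first suppose that $d_X(V_t)>\epsilon/2$ for all $t\in[u,v)$.

A single step contributes at most $\sqrt{2\epsilon}$ to the sum. By induction, a subinterval that omits some state of $X$ contributes at most $K_{k-1}\sqrt\epsilon$. Such a subinterval and one further step thus contribute at most $K'\sqrt\epsilon$, where $K'=K_{k-1}+\sqrt2$.

If the whole interval omits a state of $X$, this bound suffices. Otherwise let $u'$ be the first step such that $[u,u']$ includes a backup of every state of $X$. The steps in $[u,u']$ contribute at most $K'\sqrt\epsilon$.

Now let $u'<t<v$. By Lemma 2, some $s\in X$ has $|E(s;V_t)|\ge\epsilon/(2\kappa)$. Its last backup was at a step $j\ge u$, and the steps strictly between $j$ and $t$ omit $s$. Using $\min\{p,q\}\le\sqrt{pq}$ in (5),

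$$\frac{\epsilon}{2\kappa}\le\sqrt{H_t(s)}\sum_{i=j}^{t-1}\sqrt{\Delta_i}\le K'\sqrt{\epsilon H_t(s)}.$$

The largest priority at step $t$ is therefore at least $\eta\epsilon$, where $\eta=(2\kappa K')^{-2}$. By Lemma 4, any $n+1$ consecutive steps in $(u',v)$ include one of size at least $\eta\epsilon$. By Lemma 3 with $L=n+1$, the interval $(u',v)$ has fewer than $N$ steps, where $N$ does not depend on $\epsilon$. The whole sum is thus at most $(K'+\sqrt2N)\sqrt\epsilon$.

For a general interval, begin a new piece whenever $d_X$ falls to at most half its value at the start of the current piece. Summing over the pieces gives the claim with $K_k=(K'+\sqrt2N)/(1-2^{-1/2})$. □

**Theorem 2.** *In a solvable, wave-free MDP, every run of PS with positive initial priorities converges geometrically to a solution of the Bellman equation.*

*Proof.* We may assume $d_t>0$ for all $t$, since otherwise the values stop at a solution. Put $\Phi_u=\sum_{t\ge u}\Delta_t$. By (7), $\Phi_u\le K^2d_u$. Hence $\Delta_t\to0$, and $V_t$ has a limit $V_\infty$ with $\|V_t-V_\infty\|\le\Phi_t$.

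Any state with priority $h>0$ is eventually backed up. Otherwise its priority would remain at least $h$, and Lemma 4 would give infinitely many steps of size at least $h$. In particular, there is a time $u_1$ before which every state has been backed up.

Divide the rest of the run into epochs $[u_j,u_{j+1})$ as follows. At time $u_j$, choose a state $\sigma_j$ with the largest absolute Bellman error, and call that absolute error $r_j$. Thus $r_j\ge d_{u_j}/\kappa>0$. Let the last backup of $\sigma_j$ before step $u_j$ be at step $u_j-m_j$. By (5), $H_{u_j}(\sigma_j)\ge r_j/m_j$. The epoch ends with the first backup of $\sigma_j$ at or after step $u_j$.

*Each epoch makes progress.* Each step $t$ of the epoch before the last changes the error of $\sigma_j$ by at most $\Delta_t$. The size of the last step is the absolute error that remains. Therefore

$$\Phi_{u_j}-\Phi_{u_{j+1}}\ge r_j\ge\frac{\Phi_{u_j}}{\kappa K^2}.\tag{8}$$

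So $\Phi_{u_j}$ decreases geometrically in $j$. Also $r_j\to0$, which shows that $V_\infty$ is a solution.

*Epochs are short on average.* The largest priority is at least $r_j/m_j$ throughout epoch $j$. Lemma 4 and (7) give

$$\Big\lfloor\frac{u_{j+1}-u_j}{n+1}\Big\rfloor\sqrt{r_j/m_j}\le K\sqrt{\kappa r_j}.$$

Hence $u_{j+1}-u_j\le c\sqrt{m_j}$, where $c=(n+1)(1+K\sqrt\kappa)$.

The intervals $[u_j-m_j,u_j)$ that belong to the same state are disjoint, because that state is backed up at the end of each of its epochs. So $\sum_{j\le J}m_j\le nu_{J+1}$. By the Cauchy–Schwarz inequality,

$$u_{J+1}-u_1\le c\sqrt{Jnu_{J+1}}\le\tfrac12u_{J+1}+\tfrac12c^2nJ.$$

Thus $u_{J+1}\le2u_1+c^2nJ$. Together with (8) and the monotonicity of $\Phi_t$, this shows that $\Phi_t$ decreases geometrically in $t$. □

The constants in Theorems 1 and 2 come from a compactness argument. These theorems do not give a polynomial bound on the number of backups.

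### 3.3 Necessity of the Condition

**Theorem 3.** *Let $\gamma=1$, and suppose that some end component of $T$ carries a wave. Then there are rewards in $\{-1,0\}$ for which the MDP is solvable and GenPS has a nonconstant periodic run. PS has the same run after the addition of actions that leave the neutral end components unchanged.*

*Proof.* Let $U_0,\dots,U_m$ be a wave in $(C,(A_s))$. Put $R(s,a)=-1$ if $s\in C$ and $a\notin A_s$, and put $R(s,a)=0$ otherwise. The zero function is a solution.

If $V=\mathbf 1_U$, then $0\le BV\le1$, so every Bellman error has absolute value at most one. If $s$ may be added to $U$, then $V(s)=0$ and $BV(s)=1$. If $s$ may be deleted, then $V(s)=1$ and $BV(s)=0$, because actions in $A_s$ contribute zero and the others contribute at most zero. Each move of the wave is therefore a backup of a state with largest absolute error. Repeating the wave from $V_1=\mathbf 1_{U_0}$ is a run of GenPS.

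For PS, add for each $s'\in S$ an action of reward $-1$ that leads from every state to $s'$ with certainty. The zero function is still a solution, the new actions belong to no neutral end component, and the backups above are unchanged. Now $w\equiv1$. Starting from $H_1\equiv1$, all priorities remain equal to one along this run, so it is a run of PS. □

Theorems 1 and 3 give an exact characterization.

**Corollary 1.** *Fix $S$, $A$, $T$, and $\gamma\in[0,1]$. Every run of GenPS converges, for every reward function that makes the MDP solvable, if and only if no end component carries a wave. For a given solvable MDP with a single action, every run of GenPS converges if and only if no recurrent class is circular.*

*Proof.* End components exist only when $\gamma=1$, so the first statement follows from the two theorems. With a single action, subtracting a solution from $V_t$ turns runs for the given rewards into runs for zero rewards, and conversely. The choice of solvable rewards is then immaterial, and Lemma 1(3) gives the second statement. □

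For PS the converse is weaker. Theorem 3 shows that no end component carrying a wave can be permitted by a hypothesis on the neutral end components alone. We do not claim that PS fails in every MDP with a wave.

### 3.4 Convergence of RoundPS

Oscillation requires switching forever between increasing and decreasing backups. RoundPS prevents this, because each switch costs a factor of two in priority. The argument is in the spirit of scaling methods for network flows (Edmonds & Karp, 1972).

**Theorem 4.** *In every solvable MDP, every run of RoundPS converges geometrically to a solution. From any step $u$ and for any $\epsilon>0$, it reaches a value function with $\max_s|E(s;V)|\le\epsilon$ within*

$$16\,n\,d_u/\epsilon$$

*backups. If $\gamma<1$, the distance to the optimal value function halves within every $32n/(1-\gamma)$ backups.*

*Proof.* Let $H_t^+$ and $H_t^-$ be the largest priorities among states with positive and negative error, respectively, or zero if there are no such states.

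An increasing backup does not increase $H^-$. Indeed, $V_{t+1}\ge V_t$ implies $BV_{t+1}\ge BV_t$. So the errors of the other states do not decrease, and the new error of $s_t$ is $BV_{t+1}(s_t)-BV_t(s_t)\ge0$. Symmetrically, a decreasing backup does not increase $H^+$.

Consider any finite stretch of consecutive steps, starting at $u$, such that the largest absolute error exceeds $\epsilon$ before each step. Every selected priority in the stretch exceeds $\epsilon/4$. Split the stretch into maximal phases $1,\dots,J$ of backups with the same direction. Let $h_j$ be the priority selected at the first step of phase $j$.

Let $t$ lie in a phase $j<J$, say an increasing one. Then $H^-_t\ge h_{j+1}>0$ by the preceding observation. The numbers $H_t^+\ge H_t^-$ are powers of two with exponents of different parity. Hence

$$\Delta_t\ge H_t^+\ge2H_t^-\ge2h_{j+1}.$$

Decreasing phases are symmetric. In particular $h_j\ge2h_{j+1}$. It follows that every step in phase $j\le J$ has size greater than $2^{J-j}\epsilon/4$.

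Within a phase, each value moves monotonically. By Lemma 2 it stays in an interval of length $2d_u$. The sizes of the steps in one phase therefore sum to at most $2nd_u$, and the stretch has at most

$$\sum_{j=1}^J\frac{8nd_u}{2^{J-j}\epsilon}\le\frac{16nd_u}{\epsilon}$$

steps. This proves the stated bound.

Take $\kappa$ from Lemma 2 with $D=d_1$, and put $\epsilon=d_u/(2\kappa)$. We find that $d_t$ halves within $32n\kappa$ backups, which gives geometric convergence. When $\gamma<1$, the contraction bound $\|V-V^*\|\le\|BV-V\|/(1-\gamma)$ allows $\kappa=1/(1-\gamma)$. □

No order of backups improves either bound by more than a constant factor in the worst case. Take $n$ states with zero-reward self-loops, $\gamma<1$, and $V_1\equiv D$. A backup multiplies one value by $\gamma$, and $\gamma^k\ge1-k(1-\gamma)$. Halving the value error or the Bellman error therefore takes at least $n/(2(1-\gamma))$ backups. For $\epsilon\le D/2$, the choice $1-\gamma=2\epsilon/D$ shows that Bellman error $\epsilon$ can require $nD/(4\epsilon)$ backups.

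The order $nD/\epsilon$ is also attained by anchored value iteration (Lee & Ryu, 2025), which performs full sweeps and averages each iterate with the initial one. RoundPS attains it with ordinary backups, through their order alone.

## 4 Applications to Undiscounted Planning

Our theorems give convergence to a solution of the Bellman equation. Standard results identify that solution in the main planning models. Below, $V^*$ denotes the optimal value function.

- **Discounted and shortest-path problems.** When $\gamma<1$, $V^*$ is the unique solution. The same holds when $\gamma=1$ if some stationary policy terminates almost surely from every state, and every stationary policy that fails to do so has total reward $-\infty$ from some state (Bertsekas & Tsitsiklis, 1991). By Lemma 1, all three algorithms converge geometrically to $V^*$ from every $V_1$.

- **Nonnegative rewards, including reachability.** Suppose $\gamma=1$, $R\ge0$, and $V^*$ is finite. Then $V^*$ is the least nonnegative solution (Puterman, 1994, Chapter 7). Backups preserve $0\le V\le V^*$, so from any such $V_1$ the limiting solution is $V^*$. This applies to RoundPS always, and to PS and GenPS in wave-free MDPs. Likewise, if $R\le0$ and $V^*$ is finite, then $V^*$ is the greatest nonpositive solution, and the same conclusion holds for $V^*\le V_1\le0$.

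- **Average reward with known gain.** In a weakly communicating MDP, subtracting the optimal gain from all rewards makes the MDP solvable. A policy that is greedy for any solution is then gain-optimal (Puterman, 1994, Chapters 8 and 9). By Lemma 1, PS and GenPS converge whenever each recurrent class of optimal gain contains a self-loop or a two-cycle. We do not treat the case of unknown gain.

## A A Counterexample for GenPS without Ties

The runs in Theorem 3 use ties. Here we give an eight-state MDP in which GenPS fails to converge although its choice is unique at every step.

The states are $(i,+)$ and $(i,-)$, arranged in layers $i\in\mathbb Z_4$. All rewards are zero and $\gamma=1$, so $V^*=0$ is a solution. There are two actions.

- The first moves to layer $i-1$, keeping the sign with probability $3/4$ and changing it otherwise.
- The second moves to the state of the same sign in layer $i-1$ with probability $1/2$, and terminates otherwise.

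If layer $i-1$ has values $(p,q)$, the backed-up values in layer $i$ are

$$\Big(\frac p2+\frac{\max\{0,p+q\}}4,\ \ \frac q2+\frac{\max\{0,p+q\}}4\Big).$$

For $0<\delta\le1/256$, let $V[\delta]$ assign to layers $0,1,2,3$ the values

$$(1-8\delta,\ 1+8\delta),\quad(1-4\delta,\ -8\delta),\quad(-64\delta,\ -4\delta),\quad(-32\delta,\ -2\delta).$$

The table gives the absolute Bellman errors before each of the next four steps. The unique largest entry in each row is boxed.

| Step | Layer 0 | Layer 1 | Layer 2 | Layer 3 |
|---|---|---|---|---|
| 1 | $1+8\delta,\ 1+9\delta$ | $0,\ \boxed{1+12\delta}$ | $\frac34+59\delta,\ \frac14-3\delta$ | $0,\ 0$ |
| 2 | $1+8\delta,\ 1+9\delta$ | $0,\ 0$ | $\boxed{1+62\delta},\ 1+6\delta$ | $0,\ 0$ |
| 3 | $1+8\delta,\ \boxed{1+9\delta}$ | $0,\ 0$ | $0,\ 1+6\delta$ | $\frac34+\frac{59}2\delta,\ \frac14-\frac32\delta$ |
| 4 | $\boxed{1+8\delta},\ 0$ | $\frac14+\frac94\delta,\ \frac34+\frac{27}4\delta$ | $0,\ 1+6\delta$ | $\frac34+\frac{59}2\delta,\ \frac14-\frac32\delta$ |

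After these steps, layers $1,2,3,0$ hold

$$(1-4\delta,\ 1+4\delta),\quad(1-2\delta,\ -4\delta),\quad(-32\delta,\ -2\delta),\quad(-16\delta,\ -\delta).$$

This is $V[\delta/2]$ rotated by one layer. The pattern therefore continues forever. Every step has size greater than one, so the values do not converge.

## References

Andre, D., Friedman, N., & Parr, R. (1998). Generalized prioritized sweeping. In *Advances in Neural Information Processing Systems 10*, pp. 1001–1007.

Bertsekas, D. P., & Tsitsiklis, J. N. (1991). An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, *16*(3), 580–595.

Blondel, V. D., & Olshevsky, A. (2014). How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM Journal on Control and Optimization*, *52*(5), 2707–2726.

Chen, Y., Xia, W., Cao, M., & Lü, J. (2018). Random asynchronous iterations in distributed coordination algorithms. arXiv:1804.10554.

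de Alfaro, L. (1997). *Formal Verification of Probabilistic Systems*. Ph.D. thesis, Stanford University.

Edmonds, J., & Karp, R. M. (1972). Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, *19*(2), 248–264.

Frommer, A., & Szyld, D. B. (2023). On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. *Numerical Algorithms*, *92*. arXiv:2209.03757.

Furstenberg, H. (1981). *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, *49*(4), 263–265.

Klostermeyer, W. F. (1999). Pushing vertices and orienting edges. *Ars Combinatoria*, *51*, 65–75.

Lee, J., & Ryu, E. K. (2025). Optimal non-asymptotic rates of value iteration for average-reward MDPs. arXiv:2504.09913.

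Li, L., & Littman, M. L. (2008). Prioritized sweeping converges to the optimal value function. Technical Report DCS-TR-631, Rutgers University.

Lubachevsky, B., & Mitra, D. (1986). A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius. *Journal of the ACM*, *33*(1), 130–150.

Moore, A. W., & Atkeson, C. G. (1993). Prioritized sweeping: Reinforcement learning with less data and less time. *Machine Learning*, *13*(1), 103–130.

Pham, G.-H., & Dam, T. Q. (2026). Spectral prioritized sweeping in nonstationary reinforcement learning. arXiv:2609.06186.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Schweitzer, P. J., & Federgruen, A. (1977). The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Mathematics of Operations Research*, *2*(4), 360–381.

Schweitzer, P. J., & Federgruen, A. (1979). Geometric convergence of value-iteration in multichain Markov decision problems. *Advances in Applied Probability*, *11*(1), 188–217.

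Tseng, P., Bertsekas, D. P., & Tsitsiklis, J. N. (1990). Partially asynchronous, parallel algorithms for network flow and other problems. *SIAM Journal on Control and Optimization*, *28*(3), 678–710.

Xia, W., & Cao, M. (2014). Sarymsakov matrices and asynchronous implementation of distributed coordination algorithms. *IEEE Transactions on Automatic Control*, *59*(8), 2228–2233.
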